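# The Mean Squared Error of a Wavelet Estimator of Integrated Squared Density Derivatives: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 4.1 of Prakasa Rao (1999) gives a limit for the normalized mean squared error of a wavelet estimator of $\int (f^{(d)})^2$. We show that the theorem is false as stated, and we give a short proof of the correct expansion for every sequence of resolution levels tending to infinity. We use only hypotheses of that theorem: an $r$-regular scaling function, a density $f$ of bounded variation with polynomially decaying tails, $f^{(d)}\in H_2^s$ with $0<s<r$, and the same truncation. If the level grows fast enough, the published limit does hold for a different estimator, which retains the diagonal terms.

*Key words and Phrases:* Integrated squared density derivative; U-statistic; Wavelets.

*AMS Subject classification:* Primary 62G07.

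## 1. Introduction

The functional $I_d(f)=\int (f^{(d)})^2dx$ of a probability density $f$ is needed in bandwidth selection. Kernel estimators of it were studied by Hall and Marron (1987), Bickel and Ritov (1988), Jones and Sheather (1991) and, for $d=0$, Giné and Nickl (2008). Laurent (1996, 1997) studied projection estimators. Prakasa Rao (1999) considered a U-statistic $\hat I_d(f)$ built from a scaling function $\phi$ at level $\ell_n$. His Theorem 4.1 asserts that, under regularity conditions and for any $\ell_n\to\infty$,

$$R_n\equiv\frac{n(n-1)}{2^{2\ell_n(1+2d)}}\,E|\hat I_d(f)-I_d(f)|^2\to\Big\{\int \phi^{(d)}(v)^2dv\Big\}^2. \tag{1.1}$$

**This assertion is false, so no proof of it as stated is possible.** For every admissible $f$ and $\phi$, the choice $\ell_n=n$ gives $R_n\to0$. For a normal density and an $r$-regular $\phi$ with $r>d$, no sequence $\ell_n\to\infty$ gives a finite positive limit (Corollary 4.2).

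We prove instead the correct expansion of the mean squared error, with no hypothesis beyond those of the original theorem. Under an added growth condition on $\ell_n$, we also prove that (1.1) holds exactly as written once the diagonal terms are restored to the estimator (Theorem 4.1). Both constants come from a single dominated convergence argument, given in Section 5. No result of the 1999 paper is used.

The variance decomposition we use is due to Hoeffding (1948). The bias caused by diagonal terms is familiar from the kernel case (cf. Jones and Sheather (1991)). The closest wavelet results concern $d=0$ and compactly supported $\phi$. Robins et al. (2016) found the variance of quadratic estimators whose degenerate part dominates. Zhang and Zheng (1999) and Lu (2012) obtained the variance constant $2\int f^2$ for the integrated squared error of the wavelet density estimator, the latter by a Riemann sum computation. Our constant reduces to theirs when $d=0$. We know of no earlier correction of (1.1).

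## 2. Preliminaries on Wavelets

Let $\{V_j\}$ be a multiresolution analysis of $L^2(R)$ with a real scaling function $\phi$ satisfying $\int\phi=1$. The spaces $V_j$ increase with $j$, and the functions $\phi_{j,k}(x)=2^{j/2}\phi(2^jx-k)$, $k\in\mathbb Z$, form an orthonormal basis of $V_j$. Write $P_j$ for the orthogonal projection on $V_j$.

We suppose that $\phi$ is *$r$-regular* for an integer $r\ge1$. This means that $\phi\in C^{(r)}$ and that $\phi,\dots,\phi^{(r)}$ decay faster than every power of $|x|$.

Put $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$. The Sobolev space $H_2^s$ consists of the $g\in L^2(R)$ with $\int|\xi|^{2s}|\hat g(\xi)|^2d\xi<\infty$. The letter $C$ denotes constants that may change from line to line.

The following facts are standard (cf. Mallat (1989), Meyer (1992), and de Boor, DeVore and Ron (1994) for the Fourier method). We include a proof for completeness.

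**LEMMA 2.1.**

(i) *If $h\in V_j$ and $0\le i\le r$, then $\|h^{(i)}\|_2\le C2^{ij}\|h\|_2$.*

(ii) *If $g\in H_2^s$ and $0<s<r$, then $\sum_{j\ge0}2^{2js}\|g-P_jg\|_2^2<\infty$.*

PROOF. (i) The sum $\sum_k|\phi^{(i)}(x-k)|$ is bounded. The Cauchy–Schwarz inequality therefore gives $|\sum_k c_k\phi^{(i)}(x-k)|^2\le C\sum_k c_k^2|\phi^{(i)}(x-k)|$. Integrate and rescale.

(ii) Orthonormality gives $\sum_k|\hat\phi(\xi+2\pi k)|^2=1$, and regularity gives $|\hat\phi(\xi)|\le C|\xi|^{-r}$. For $j\geq0$, the inclusion $V_{-j}\subset V_0$ shows that $\hat\phi(2^j\xi)$ is $\hat\phi(\xi)$ times a $2\pi$-periodic function. Hence

$$\hat\phi(\xi+2\pi k)\,\hat\phi(2^j\xi)=\hat\phi(\xi)\,\hat\phi(2^j(\xi+2\pi k)).$$

Fix $\delta\in(0,\pi]$ with $|\hat\phi|\ge1/2$ on $[-\delta,\delta]$. For $0<|\xi|\le\delta$, choose $j$ with $\delta/2<2^j|\xi|\le\delta$. The identity gives $|\hat\phi(\xi+2\pi k)|\le C|\xi|^r|k|^{-r}$ for $k\neq0$. Summing the squares, we get $1-|\hat\phi(\xi)|^2\le C|\xi|^{2r}$. For $|\xi|>\delta$ this bound is trivial.

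Now fix any $j\ge0$ and write $g=g_1+g_2$, where $\hat g_1$ is the restriction of $\hat g$ to $[-2^j\pi,2^j\pi]$. Parseval's identity on this interval gives $2\pi\|P_jg_1\|_2^2=\int|\hat g_1(\xi)\hat\phi(2^{-j}\xi)|^2d\xi$. Thus

$$\|g-P_jg\|_2^2\le2\|g_1-P_jg_1\|_2^2+2\|g_2\|_2^2\le C\int\min(1,|2^{-j}\xi|^{2r})\,|\hat g(\xi)|^2d\xi .$$

Finally, $\sum_j2^{2js}\min(1,|2^{-j}\xi|^{2r})\le C|\xi|^{2s}$ because $0<s<r$. □

## 3. The Wavelet Estimators

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $d\ge0$ be an integer. We make three assumptions.

**(B1)** The function $\phi$ is $r$-regular with $r\ge\max(d,1)$, and $g\equiv f^{(d)}\in H_2^s$ for some $0<s<r$.

**(B2)** The density $f$ is bounded and continuous almost everywhere, and $f(x)\le D|x|^{-\beta}$ for $|x|\ge1$, for some $D$ and some $\beta>1$.

**(B3)** The integers $\ell=\ell_n\ge0$ tend to infinity. With $N=2^{\ell}$, the truncation point $K=K_n<\infty$ satisfies

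$$K\ge N^{1+(2d+2s)/(2\beta-1)}\log n .$$

The hypotheses of Prakasa Rao (1999) imply these, with $\beta=\beta_0$. Bounded variation gives the first part of (B2), and his $K_n$ gives equality in (B3). We need neither his upper bound on $\beta_0$ nor his tail conditions on the derivatives of $f$. Derivatives of $f$ may be taken in the weak sense.

Write $I=I_d(f)$, $\theta=\phi^{(d)}$ and $a_k=\int g\,\phi_{\ell,k}$. Define the vectors

$$a=(a_k)_{|k|\le K},\qquad Y_i=\big((-1)^d\phi^{(d)}_{\ell,k}(X_i)\big)_{|k|\le K},$$

and note that $\phi^{(d)}_{\ell,k}(x)=N^{d+1/2}\theta(Nx-k)$. Since $f$ and $\phi_{\ell,k}$ have $d$ derivatives in $L^2(R)$, integration by parts gives $EY_i=a$.

The estimator in (1.1) and its version with the diagonal terms are, respectively,

$$\hat I=\hat I_d(f)=\frac1{n(n-1)}\sum_{i\ne j}Y_i\cdot Y_j,\qquad \tilde I=\frac1{n^2}\sum_{i,j}Y_i\cdot Y_j. \tag{3.1}$$

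Let $p_n=\sum_{|k|\le K}a_k\phi_{\ell,k}$, and put

$$b_n=I-|a|^2=\|g-p_n\|_2^2,\qquad \sigma_n^2=\operatorname{var}(a\cdot Y_1)=\operatorname{var}\,p_n^{(d)}(X_1). \tag{3.2}$$

The limits will involve the constants

$$\rho_m=\int\theta(v)\theta(v-m)\,dv,\qquad \kappa=\sum_{m\in\mathbb Z}\rho_m^2 .$$

The series converges because $\theta$ decays rapidly. Also $\rho_0>0$, since $\phi$ is not a polynomial. The right side of (1.1) is $\rho_0^2$. For $d=0$ we have $\kappa=1$.

## 4. Computation of the Mean Squared Error

Put $Z_i=Y_i-a$ and $M=E(Y_1Y_1^T)$. Let $\|M\|^2$ denote the sum of the squared entries of $M$. Expanding (3.1), we get

$$\hat I-I=-b_n+\frac2n\sum_i a\cdot Z_i+\frac2{n(n-1)}\sum_{i<j}Z_i\cdot Z_j. \tag{4.1}$$

The random summands have mean zero and are uncorrelated, and $E(Z_1\cdot Z_2)^2=\|M-aa^T\|^2$. Hence

$$E|\hat I-I|^2=b_n^2+\frac{4\sigma_n^2}n+\frac{2\|M-aa^T\|^2}{n(n-1)}. \tag{4.2}$$

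Section 5 shows that

$$\frac{\operatorname{tr}M}{N^{1+2d}}\to\rho_0,\qquad \frac{\|M\|^2}{N^{1+4d}}\to\kappa\|f\|_2^2. \tag{4.3}$$

Section 6 shows that, with $\sigma^2=\operatorname{var}f^{(2d)}(X_1)$ when $s\ge d$,

$$b_n=o(N^{-2s}),\qquad \sigma_n^2=\begin{cases}O(N^{2d-2s})&\text{if } s<d,\\ \sigma^2+o(1)&\text{if } s\ge d.\end{cases} \tag{4.4}$$

These relations give the main result.

**THEOREM 4.1.** *Suppose that (B1)–(B3) hold.*

(i) *With $b_n$ and $\sigma_n^2$ defined by (3.2) and satisfying (4.4),*

$$E|\hat I-I|^2=b_n^2+\frac{4\sigma_n^2}{n}+\big(2\kappa\|f\|_2^2+o(1)\big)\frac{2^{\ell_n(1+4d)}}{n(n-1)}. \tag{4.5}$$

(ii) *If also $n=O(N^{2s+2d+1/2})$ and $n=o(N^{1+4d})$, then*

$$\frac{n(n-1)}{2^{\ell_n(1+4d)}}\,E|\hat I-I|^2\to2\kappa\int f^2(x)\,dx. \tag{4.6}$$

(iii) *Under the weaker conditions $n=O(N^{2s+2d+1})$ and $n=o(N^{2+4d})$, we have $R_n\to0$, whereas*

$$\frac{n(n-1)}{2^{2\ell_n(1+2d)}}\,E|\tilde I-I|^2\to\Big\{\int\phi^{(d)}(v)^2dv\Big\}^2. \tag{4.7}$$

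PROOF. Since $\|aa^T\|=|a|^2\le I$, part (i) follows from (4.2) and (4.3).

For $c>0$, relation (4.4) gives

$$\frac{n(n-1)}{N^{c}}\Big(b_n^2+\frac{4\sigma_n^2}n\Big)=o\Big(\frac{n^2}{N^{c+4s}}\Big)+O\Big(\frac n{N^{c}}+\frac n{N^{c+2s-2d}}\Big).$$

The right side tends to zero for $c=1+4d$ under the conditions of (ii), and for $c=2+4d$ under those of (iii). By (4.5), this proves (4.6) and $R_n\to0$.

To prove (4.7), put $T=N^{1+2d}$ and $W=(nT)^{-1}\sum_i|Y_i|^2$. By (3.1),

$$\frac nT(\tilde I-I)=\frac{n-1}T(\hat I-I)-\frac IT+W. \tag{4.8}$$

The first term on the right has second moment at most $R_n\to0$, and the second term tends to zero. Since $|Y_i|^2/T\le\sup_x\sum_k\theta(x-k)^2<\infty$, we have $\operatorname{var}W=O(1/n)$. By (4.3), $EW=\operatorname{tr}M/T\to\rho_0$. So the left side of (4.8) tends to $\rho_0$ in mean square, which gives (4.7). □

**COROLLARY 4.2.** *Theorem 4.1 of Prakasa Rao (1999) is false. More precisely, under (B1)–(B3):*

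(a) *Relation (1.1) fails for every $f$ and $\phi$ when $\ell_n=n$.*

(b) *If $f$ is a normal density and $r>d$, then $R_n$ has no finite positive limit, whatever the sequence $\ell_n\to\infty$.*

PROOF. (a) Part (iii) of the theorem gives $R_n\to0$, while $\rho_0^2>0$. Normal densities satisfy all the original hypotheses, so this is a counterexample.

(b) A normal density satisfies (B1) with $s=d+1/2$, and it satisfies (B2) with every $\beta>1$. Whichever parameters were used to define $K$, condition (B3) holds with $s=d+1/2$ once $\beta$ is taken large enough. Thus $b_n=o(N^{-1-2d})$ and $\sigma_n^2\to\sigma^2$. Here $\sigma^2>0$, because $f>0$ and $f^{(2d)}$ is continuous and not constant.

With $t_n=n/N^{2+4d}$, equation (4.5) now gives

$$R_n=(4\sigma^2+o(1))\,t_n+o(t_n^2)+o(1), \tag{4.9}$$

and all three terms are non-negative. Suppose that $R_n\to L\in(0,\infty)$. Then $t_n$ is bounded, so $t_n\to L/(4\sigma^2)$ and $t_{n+1}/t_n\to1$. This forces the integers $\ell_n$ to be eventually constant, a contradiction. □

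**Remarks.**

1. The original argument goes wrong at its equation (4.19). In the Lagrange identity, the bracket in the remainder must be squared and the remainder must be subtracted. With this correction, the remainders sum to $\|M\|^2-(\operatorname{tr}M)^2$. By (4.3), this sum divided by $N^{2+4d}$ tends to $-\rho_0^2$, so it cancels the term that was kept as the main one.

2. Some growth condition is necessary for (4.7). In the setting of Corollary 4.2(b), if $t_n\to\infty$, then (4.8) and (4.9) show that the left side of (4.7) tends to infinity. The level $N\asymp n^{1/(2s+1)}$ suggested in the 1999 paper meets the conditions of (iii) when $s<2d+1/2$.

3. Take $N\asymp n^{2/(4s+4d+1)}$. If $s<d+1/4$, then (4.6) applies and the mean squared error has exact order $n^{-8s/(4s+4d+1)}$. So (1.1) also fails at levels for which $\hat I$ is consistent. If $s>d+1/4$, then (4.5) gives $nE|\hat I-I|^2\to4\sigma^2$. These are the rates found by Bickel and Ritov (1988) for densities of smoothness $d+s$.

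## 5. Proof of Equation (4.3)

Put $w(x)=(1+|x|)^{-\beta}$. Then $f\le Cw$ and $|\theta|\le Cw$. The triangle inequality gives $w(y)\le w(x)(1+|x-y|)^\beta$. Hence, whenever $|x-k/N|\le1$,

$$f\Big(\frac{v+k}N\Big)\le Cw(x)(2+|v|)^\beta,\qquad|\theta(v-m)|\le Cw(m)(1+|v|)^\beta. \tag{5.1}$$

For $m\in\mathbb Z$ and $x\in R$, let $k=\lfloor Nx\rfloor$. If $|k|\le K$ and $|k+m|\le K$, define

$$F_n(m,x)=N^{-2d}M_{k,k+m}=\int\theta(v)\,\theta(v-m)\,f\Big(\frac{v+k}N\Big)dv .$$

Otherwise put $F_n(m,x)=0$. Each value of $k$ corresponds to an interval of length $1/N$, so

$$\frac{\operatorname{tr}M}{N^{1+2d}}=\int F_n(0,x)\,dx,\qquad\frac{\|M\|^2}{N^{1+4d}}=\sum_m\int F_n(m,x)^2dx. \tag{5.2}$$

Fix $m$ and a continuity point $x$ of $f$. Since $K/N\to\infty$, the restrictions on $k$ hold for all large $n$. Since $(v+k)/N\to x$ for each $v$ and $f$ is bounded, we get $F_n(m,x)\to\rho_mf(x)$.

By (5.1) and the rapid decay of $\theta$,

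$$|F_n(m,x)|\le Cw(m)w(x)\int|\theta(v)|(2+|v|)^{2\beta}dv\le Cw(m)w(x).$$

As $\beta>1$, the dominated convergence theorem applies to both expressions in (5.2). Their limits are $\rho_0\int f=\rho_0$ and $\sum_m\rho_m^2\int f^2=\kappa\|f\|_2^2$. □

## 6. Proof of Equation (4.4)

Applying (5.1) with $x=k/N$, we get

$$|a_k|=N^{d-1/2}\Big|\int\theta(v)f\Big(\frac{v+k}N\Big)dv\Big|\le CN^{d-1/2}w(k/N).$$

Therefore, by (B3),

$$\|P_\ell g-p_n\|_2^2=\sum_{|k|>K}a_k^2\le CN^{2d}(N/K)^{2\beta-1}=o(N^{-2s}). \tag{6.1}$$

Together with Lemma 2.1(ii), this gives

$$b_n=\|g-P_\ell g\|_2^2+\|P_\ell g-p_n\|_2^2=o(N^{-2s}).$$

It remains to treat $\sigma_n^2$. Put $h_0=P_0g$, $h_j=P_jg-P_{j-1}g$ for $j\ge1$, and $\varepsilon_j=2^{js}\|h_j\|_2$. Lemma 2.1(ii) gives $\sum_j\varepsilon_j^2<\infty$. Since $P_\ell g-p_n\in V_\ell$, Lemma 2.1(i) and (6.1) give

$$\Big\|p_n^{(d)}-\sum_{j=0}^{\ell}h_j^{(d)}\Big\|_2=o(N^{d-s}). \tag{6.2}$$

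*Case (i): $s<d$.* By Lemma 2.1(i), $\|h_j^{(d)}\|_2\le C2^{j(d-s)}$. Summing over $j\le\ell$ and using (6.2), we get $\|p_n^{(d)}\|_2=O(N^{d-s})$. The claim follows from $\sigma_n^2\le\|f\|_\infty\|p_n^{(d)}\|_2^2$.

*Case (ii): $s\ge d$.* We show that $\sum_jh_j^{(d)}$ converges in $L^2(R)$ to $g^{(d)}$. For $d=0$ this holds because $P_jg\to g$.

For $d\ge1$ we have $r\ge d+1$, since $r>s\ge d$. Integration by parts and Lemma 2.1(i) give, for $i\le j$,

$$\Big|\int h_i^{(d)}h_j^{(d)}\Big|=\Big|\int h_i^{(d+1)}h_j^{(d-1)}\Big|\le C2^{i-j}\varepsilon_i\varepsilon_j\le C2^{i-j}(\varepsilon_i^2+\varepsilon_j^2).$$

Hence $\|\sum_{j=A}^Bh_j^{(d)}\|_2^2\le C\sum_{j=A}^B\varepsilon_j^2$ for all $A\le B$, and the series converges. Its sum is the $d$-th weak derivative of $\sum_jh_j=g$.

By (6.2), $p_n^{(d)}\to f^{(2d)}$ in $L^2(R)$. Since $f$ is bounded, $p_n^{(d)}(X_1)\to f^{(2d)}(X_1)$ in mean square, and so $\sigma_n^2\to\sigma^2$. □
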